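\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LD}{\mathrm{L}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\dvc}{\mathrm{VC}^*}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Online Learning with Simple Predictors by Counting Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many mistakes does it take to learn a concept class $\C$ online, if every predictor must come from a hypothesis class $\HH$? The main theorem of Hanneke, Livni, and Moran (2021) gives the bound $O(\LD\K\log\K)$, where $\LD$ is the Littlestone dimension and $\K$ is the dual Helly number. Their proof analyzes a branching, weighted population of copies of the Standard Optimal Algorithm.

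We give a simpler proof, which also halves the constant. The learner keeps one version space and follows the classical halving-type rule for finite classes, except that it counts reachable leaves of a tree instead of concepts. We also show that the factor $\log\K$ is necessary.

The same count gives their results on sparse majority votes and agnostic learning, with no minimax argument. For their minimax theorem we give a separate short proof, which needs no assumption on the VC dimension.
\end{abstract}

\section{Introduction}

The most basic argument in online learning is to count the concepts that are consistent with the data, and to make sure that each mistake removes a fixed fraction of them. This argument adapts easily when the learner's predictors are restricted, because cardinality obeys a union bound. However, it says nothing about infinite classes. For those one normally tracks the Littlestone dimension, as the \emph{Standard Optimal Algorithm} (SOA) of \citet{Lit88} does. The dimension is a much coarser measure of progress: it cannot register that a small fraction of the class has been removed. This suggests a question.

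\begin{framed}
\begin{center}
Is there a notion of size for infinite classes\\ with which one can argue as for finite ones?
\end{center}
\end{framed}

\paragraph{Learning $\C$ with $\HH$.}
The problem of learning a class $\C$ with predictors from a class $\HH$ goes back to \citet{Ang88} and \citet{Lit88}. It is governed by the Littlestone dimension $\LD$ and by the \emph{dual Helly number} $\K$ \citep{BHMZ20}, also called the strong consistency dimension. For finite $\C$, \citet{BCGS02}, following \citet{HPRW96}, obtained the bound $\lceil\K\ln|\C|\rceil$ by removing a $1/\K$ fraction of the concepts with each mistake. For general $\C$, \citet{CF20} proved the bound $\K^{\LD}$. Then \citet*{HLM21}, henceforth HLM, proved the bound $4\LD\K\ln(2\K)$. This is the main theorem of their paper (Theorem~1 there), and theirs is the only proof of it that we know.

HLM's learner holds a weighted collection of subclasses, each running its own SOA. It looks for a hypothesis that agrees with the weighted vote wherever that vote is nearly unanimous. There may be none. In that case it performs an internal round, in which every subclass is split into $\K$ reweighted pieces using artificial examples, and then it tries again. The analysis bounds the total weight over both kinds of rounds, follows a branch that contains the target, and shows that the internal rounds come to an end. Splitting into weighted subclasses is also the basis of the recent randomized proper learner of \citet{CM26}.

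\subsection{Our Contribution}

\subsubsection*{Main Result I: The Mistake Bound From a Single Version Space}

Let $\rho_n(V)$ be the largest number of leaves that the concepts in $V$ can reach in a tree of depth $n$. We use this number as the size of $V$, and lower $n$ by one after each mistake.

\begin{framed}
\noindent\textbf{Main Result I (Theorem~\ref{thm:main}).}
There is always a hypothesis in $\HH$ for which any mistake removes at least a $1/\K$ fraction of the size. Predicting with it gives at most $2\LD\K\ln(2\K)$ mistakes.
\end{framed}

The existence of this hypothesis follows from one union bound. Since it always exists, the proof has no internal rounds, no branching, no weights, and no SOA. The whole argument is in Section~\ref{sec:main}, and it relies on no outside result.

\paragraph{Sources of the Ingredients.}
With $|V|$ in place of $\rho_n(V)$, our prediction rule is the one of \citet{BCGS02}. The function $\rho_n$ is the \emph{thicket shatter function} of \citet{Bha21}; see also \citet{CF19}. Its growth bound is a known analogue of the Sauer--Shelah lemma, and versions of it appear in \citet{BPS09} and \citet{RST15}. A potential with a counter that runs down on mistakes is used in the Binomial Weights algorithm of \citet{CFHW96}. What we add is the observation that $\rho_n$ can replace cardinality in the finite-class argument.

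\subsubsection*{Main Result II: The Logarithmic Factor Is Necessary}

HLM note that some classes require $\Omega(\LD\K)$ mistakes, which leaves a gap of $\log\K$. A better proof cannot remove this factor.

\begin{framed}
\noindent\textbf{Main Result II (Theorem~\ref{thm:lower}).}
There are classes $\C\subseteq\HH$, with $\LD$ and $\K$ arbitrarily large, that require $(\LD-4)(\K-2)\ln\K$ mistakes.
\end{framed}

\subsubsection*{Further Results: Minimax, Sparse Votes, and Regret}

HLM have three more main results, and we give short proofs of these as well. None of them is needed for Theorem~\ref{thm:main}.

The first is a minimax theorem for $0/1$ games with no infinite triangular subgame. HLM prove it for games of finite VC dimension, using uniform convergence and Ramsey's theorem. \citet{Hol23} removed the VC assumption by a several-stage argument based on weak convergence of measures. We prove Holzman's version (Theorem~\ref{thm:minimax}) by extracting a triangular subgame directly from a failure of Fubini's theorem for finitely additive measures. The link between Fubini's theorem and the absence of triangular patterns is known in model theory; see \citet{BY08} and \citet{DG26}.

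The other two results concern sparse votes and agnostic learning (Theorems~\ref{thm:votes} and~\ref{thm:agnostic}). HLM derive them from their minimax theorem. We obtain the votes directly, by taking one concept from each reachable leaf. This also recovers the $O(\LD\log T)$ bound of \citet{CM26} for randomized proper learning.

\section{Formal Definitions and Main Results}

\subsection{Definitions and Notation}

Let $\X$ be a nonempty set and $\Y=\{0,1\}$. Throughout, $\C$ and $\HH$ are nonempty subsets of $\Y^\X$. They may be infinite, and $\HH$ need not contain $\C$. For $V\subseteq\Y^\X$, write $V_{(x,y)}=\{h\in V:h(x)=y\}$. A set or sequence of examples $(x,y)$ is \emph{$V$-realizable} if a single $h\in V$ is correct on all of them.

\paragraph{Online Learning.}
In round $t$ the learner chooses a predictor $h_t$ based on the earlier examples, and then sees $(x_t,y_t)$. It makes a \emph{mistake} if $h_t(x_t)\ne y_t$. We write $\MB(\C,\HH)$ for the optimal worst-case number of mistakes on $\C$-realizable sequences, over deterministic learners whose predictors on such sequences lie in $\HH$. Our upper bound holds without knowledge of the number of rounds, and our lower bound holds even with it.

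\paragraph{Complexity Measures.}
A \emph{tree of depth $n$} is a complete binary tree with $2^n$ leaves, whose internal nodes are labeled by points of $\X$. A concept $h$ \emph{reaches} one leaf: it starts at the root, and at a node labeled $x$ it moves to child number $h(x)$. Define
\[
\rho_n(V)=\max_{\text{trees of depth }n}\ \#\{\text{leaves reached by members of }V\}.
\]
In particular, $\rho_n(\emptyset)=0$, and $\rho_0(V)=1$ when $V\neq\emptyset$. The \emph{Littlestone dimension} is $\LD(V)=\sup\{n:\rho_n(V)=2^n\}$, with $\LD(\emptyset)=-1$. We write $\LD=\LD(\C)$.

The \emph{dual Helly number} $\K=\K(\C,\HH)$ is the least $k\ge2$ such that every $\HH$-unrealizable set of examples has a $\C$-unrealizable subset of size at most $k$. It is infinite if there is no such $k$.

The \emph{dual VC dimension} $\dvc$ is the largest $n$ for which some $h_1,\dots,h_n\in\C$ satisfy $\{(h_1(x),\dots,h_n(x)):x\in\X\}=\Y^n$.

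\paragraph{Votes.}
Let $\Vote(\C^m)$ be the set of averages of at most $m$ members of $\C$, with repetitions allowed. Let $\Maj(\C^m)$ be the set of classifiers $\ind[\bar h\ge1/2]$ with $\bar h\in\Vote(\C^m)$.

\subsection{Summary of Results for Online Learning}

\begin{theorem}\label{thm:main}
For all classes $\C,\HH$ with $\LD,\K<\infty$, we have $\MB(\C,\HH)\le 2\LD\K\ln(2\K)$.
\end{theorem}

Every counterexample to an equivalence query is a mistake. So when $\HH\supseteq\C$, the theorem also shows that $2\LD\K\ln(2\K)+1$ equivalence queries from $\HH$ suffice to learn $\C$ exactly.

\begin{theorem}\label{thm:lower}
For every integer $d\ge5$ and prime power $q\ge3$, there are finite classes $\C\subseteq\HH$ with $\LD=d$, $\K=q$, and $\MB(\C,\HH)\ge(d-4)(q-2)\ln q$.
\end{theorem}

In the next two theorems we assume $1\le\LD<\infty$ and $\dvc\ge1$, which excludes only trivial cases. Then $\dvc$ is finite \citep{Ass83}. The universal constant $c_0$ is the one in Appendix~\ref{sec:app}.

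\begin{theorem}\label{thm:votes}
Let $\eps\in(0,1/2)$ and $m=\lceil4c_0\dvc/\eps^2\rceil$. There is a learner with predictors $\bar h_t\in\Vote(\C^m)$ such that, on every $\C$-realizable sequence, at most $\frac{4\LD}{\eps}\ln\frac8\eps$ rounds have $|\bar h_t(x_t)-y_t|>\eps$. In particular, $\MB\bigl(\C,\Maj(\C^{\lceil36c_0\dvc\rceil})\bigr)\le39\LD$.
\end{theorem}

\begin{theorem}\label{thm:agnostic}
Let $T\ge\LD$, $D=\LD\ln(eT/\LD)$, and $m=\lceil c_0\dvc T/D\rceil$. There is a learner with predictors $\bar h_t\in\Vote(\C^m)$ such that, on every sequence of $T$ examples,
\[
\sum_{t=1}^T|\bar h_t(x_t)-y_t|-\min_{h\in\C}\sum_{t=1}^T\ind[h(x_t)\ne y_t]\le4\sqrt{DT}.
\]
\end{theorem}

\subsection{Which $0/1$ Games Satisfy the Minimax Theorem?}

A \emph{game} is a function $\val:\A\times\B\to\{0,1\}$ on nonempty sets $\A,\B$. A \emph{subgame} is its restriction to a product of nonempty subsets. An \emph{infinite triangular subgame} is given by sequences $a_1,a_2,\ldots\in\A$ and $b_1,b_2,\ldots\in\B$ with $\val(a_i,b_j)=\ind[i\le j]$. We write $\val(P,Q)$ for the expected value when the two actions are drawn independently from $P$ and $Q$.

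\begin{theorem}\label{thm:minimax}
A game has no infinite triangular subgame if and only if each of its subgames satisfies
\[
\inf_P\sup_Q\val(P,Q)=\sup_Q\inf_P\val(P,Q),
\]
where $P$ and $Q$ range over finitely supported distributions on the two action sets. If $\A,\B$ carry $\sigma$-algebras that contain the singletons and make $\val$ jointly measurable, the same holds for measurable subgames and arbitrary probability measures.
\end{theorem}

\section{The Mistake Bound for Learning $\C$ with $\HH$}\label{sec:main}

This section contains the complete proof of Theorem~\ref{thm:main}. We use three elementary properties of $\rho_n$.

\begin{lemma}\label{lem:rho}
Suppose $\LD<\infty$. Let $V\subseteq\C$ and $n\ge0$.
\begin{enumerate}
\item[(a)] If $V\subseteq\bigcup_i V_i$, then $\rho_n(V)\le\sum_i\rho_n(V_i)$.
\item[(b)] $\rho_{n+1}(V)=\max_x\bigl[\rho_n(V_{(x,0)})+\rho_n(V_{(x,1)})\bigr]$.
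\item[(c)] $\rho_n(V)\le\lambda^{-\LD(V)}(1+\lambda)^n$ for every $\lambda\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In any tree, a leaf reached by $V$ is reached by some $V_i$.

(b) A tree of depth $n+1$ consists of a root label $x$ and two arbitrary trees of depth $n$. One is entered by $V_{(x,0)}$ and the other by $V_{(x,1)}$.

(c) We use induction on $n$. The cases $n=0$ and $V=\emptyset$ are clear. Let $d=\LD(V)\ge0$. For each $x$, both $V_{(x,0)}$ and $V_{(x,1)}$ have dimension at most $d$. One of them has dimension at most $d-1$, since otherwise (b) gives $\rho_{d+1}(V)=2^{d+1}$. So by (b),
\[
\rho_{n+1}(V)\le(\lambda^{-d}+\lambda^{-d+1})(1+\lambda)^n=\lambda^{-d}(1+\lambda)^{n+1}.\qedhere
\]
\end{proof}

Let $N$ be the least integer greater than $2\LD\K\ln(2\K)$. The learner is as follows.

\begin{framed}
\noindent 0. Set $V=\C$ and $n=N$.\\[3pt]
1. Choose $h\in\HH$ that is correct on
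$S=\bigl\{(x,y):\rho_{n-1}(V_{(x,y)})>(1-\tfrac1\K)\,\rho_n(V)\bigr\}$.\\[3pt]
2. Use $h$ until it makes a mistake $(x,y)$. Set $V\gets V_{(x,y)}$ and $n\gets n-1$, and go to Step 1.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that Step 1 is possible whenever $n\ge1$. If it is not, then $S$ has a $\C$-unrealizable subset $\{(x_1,y_1),\dots,(x_k,y_k)\}$ with $1\le k\le\K$. By Lemma~\ref{lem:rho}(b) and the definition of $S$, each $i$ satisfies $\rho_{n-1}(V_{(x_i,1-y_i)})\le\rho_n(V)/\K$. A concept in $V$ that is correct on the first of these examples must err on another one. So by Lemma~\ref{lem:rho}(a),
\[
\rho_{n-1}(V_{(x_1,y_1)})\le\sum_{i=2}^k\rho_{n-1}(V_{(x_i,1-y_i)})\le\frac{\K-1}{\K}\,\rho_n(V).
\]
This contradicts $(x_1,y_1)\in S$.

Now suppose that the learner makes $N$ mistakes on a $\C$-realizable sequence. Each mistake is on an example outside $S$, so it multiplies the current value of $\rho_n(V)$ by at most $1-1/\K$. After the $N$th mistake we have $n=0$, and $V$ still contains the target. Lemma~\ref{lem:rho}(c) with $\lambda=1/(2\K)$ gives
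\[
1=\rho_0(V)\le\Bigl(1-\frac1\K\Bigr)^N\rho_N(\C)\le e^{-N/\K}\,(2\K)^{\LD}\,e^{N/(2\K)}<1,
\]
a contradiction. Hence there are at most $N-1\le2\LD\K\ln(2\K)$ mistakes.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The adversary below always finds a mistake that eliminates few concepts, as in the method of approximate fingerprints of \citet{Ang90}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\X$ be the set of affine hyperplanes of $\mathbb{F}_q^d$. It splits into \emph{parallel classes}, each consisting of $q$ hyperplanes that partition the space. Identify a point $p\in\mathbb{F}_q^d$ with the concept $x\mapsto\ind[p\in x]$, and let $\C$ be the set of all points. Let $\HH\supseteq\C$ consist of all functions that label at least one hyperplane in each parallel class by $1$.

An $\HH$-unrealizable set contains either a pair $(x,0),(x,1)$ or an entire parallel class labeled $0$. Both are $\C$-unrealizable, and every proper subset of the latter is $\C$-realizable. Thus $\K=q$. The $d$ coordinate hyperplanes can be labeled arbitrarily by $\C$, so $\LD\ge d$. Conversely, suppose that $\C$ reaches every leaf of some tree. Along its all-ones branch, each hyperplane cuts the intersection of the preceding ones in a nonempty proper affine subspace. This can happen at most $d$ times, so $\LD=d$.

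Let $V$ be the set of points consistent with the examples so far, and suppose $s=|V|\ge q^4$. For a uniformly random nonzero $u\in\mathbb{F}_q^d$ and $j\in\mathbb{F}_q$, let $s_j=|\{p\in V:u\cdot p=j\}|$. Two distinct points have the same product with $u$ with probability at most $1/q$. Therefore
\[
\mathbb{E}\sum_j\Bigl(s_j-\frac sq\Bigr)^2=\mathbb{E}\sum_js_j^2-\frac{s^2}{q}\le s .
\]
So there is a parallel class in which every hyperplane contains at most
\[
\frac sq+\sqrt s\le\frac sq+\frac s{q^2}\le\frac s{q-1}
\]
points of $V$. The learner's hypothesis labels one of these hyperplanes by $1$, and the adversary presents it with label $0$. This is a mistake, and at least a fraction $\frac{q-2}{q-1}\ge e^{-1/(q-2)}$ of $V$ survives. Starting from $|V|=q^d$, the condition $|V|\ge q^4$ therefore still holds after any $t\le(d-4)(q-2)\ln q$ rounds, and the adversary can force one more mistake.
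\end{proof}

\begin{remark}
For $\K\ge3$, taking $\lambda=1/(\K\ln\K)$ in the proof of Theorem~\ref{thm:main}, and adjusting $N$, gives the bound $\LD\K\ln(\K\ln\K)/(1-1/\ln\K)$. So the largest possible value of $\MB(\C,\HH)$ is $(1+o(1))\LD\K\ln\K$ as $\LD\to\infty$ and $\K\to\infty$ through prime powers. Our example has $\HH\ne\C$, and it does not decide whether the logarithm is needed when $\HH=\C$.
\end{remark}

\section{Games Without an Infinite Triangular Subgame}\label{sec:minimax}

This section is independent of the others. It uses Tychonoff's theorem and the minimax theorem for finite games \citep{vN28}. A \emph{charge} on a set is a finitely additive probability measure defined on all of its subsets. Every bounded function is a uniform limit of simple functions, so it has an integral with respect to a charge. This integral is linear and monotone.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
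In an infinite triangular subgame, $\val(P,b_j)\to1$ for every $P$, and $\val(a_i,Q)\to0$ for every $Q$. So the minimax equality fails there.

For the converse, consider a subgame, which we rename $\A\times\B$. With $P,Q$ finitely supported, let
\[
\alpha=\sup_Q\inf_a\val(a,Q)\ \le\ \inf_P\sup_b\val(P,b)=\beta .
\]
The two values defined with arbitrary probability measures lie between $\alpha$ and $\beta$. So it suffices to assume $\alpha<\beta$ and find an infinite triangular subgame. Put
\[
W_a=\{b:\val(a,b)=1\},\qquad Z_b=\{a:\val(a,b)=0\}.
\]

If the second player is restricted to finitely many actions, the payoff matrix has finitely many distinct rows. The finite minimax theorem then gives a distribution $\mu$ with $\mu(Z_b)\ge1-\alpha$ for all of these actions $b$. The charges on $\A$ form a compact subset of $[0,1]^{2^{\A}}$, and each of these inequalities is a closed condition. Hence one charge $\mu$ satisfies $\mu(Z_b)\ge1-\alpha$ for all $b\in\B$. In the same way, one charge $\nu$ on $\B$ satisfies $\nu(W_a)\ge\beta$ for all $a\in\A$.

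For $A\subseteq\A$ and $B\subseteq\B$, define
\[
\Delta(A,B)=\int_A\nu(B\cap W_a)\,d\mu(a)+\int_B\mu(A\cap Z_b)\,d\nu(b)-\mu(A)\nu(B).
\]
This is finitely additive in each argument, and $\Delta(\A,\B)\ge\beta-\alpha>0$.

\emph{Claim: if $\Delta(A,B)>0$, there are $a\in A$ and $B'\subseteq B\cap W_a$ with $\Delta(A,B')>0$.}
Let $\delta=\Delta(A,B)$, and start with $R=B$. As long as some $a\in A$ has $\nu(R\cap W_a)>\delta/2$, remove the piece $R\cap W_a$ from $R$. This stops after at most $2/\delta$ steps. At that point, the first integral in $\Delta(A,R)$ is at most $\delta/2$, and the second is at most $\mu(A)\nu(R)$. So $\Delta(A,R)\le\delta/2$. By additivity, one of the removed pieces serves as $B'$.

By symmetry, if $\Delta(A,B)>0$, there are also $b\in B$ and $A'\subseteq A\cap Z_b$ with $\Delta(A',B)>0$. Apply the two statements alternately, starting from $(A_0,B_0)=(\A,\B)$. For $i=1,2,\dots$ this gives
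\[
a_i\in A_{i-1},\qquad B_i\subseteq B_{i-1}\cap W_{a_i},\qquad b_i\in B_i,\qquad A_i\subseteq A_{i-1}\cap Z_{b_i}.
\]
If $i\le j$ then $b_j\in B_i\subseteq W_{a_i}$, and if $i>j$ then $a_i\in A_j\subseteq Z_{b_j}$. Thus $\val(a_i,b_j)=\ind[i\le j]$.
\end{proof}

\section{Online Learning with Votes}\label{sec:votes}

\subsection{One Concept From Each Leaf}

Call $F\subseteq\C$ \emph{$n$-separated} if its members reach distinct leaves of some tree of depth $n$. Then $\rho_n(V)$ is the largest size of an $n$-separated subset of $V$. In the realizable case we let such a largest subset vote. To treat the agnostic case at the same time, we add multiplicative weights in the manner of \citet{LW94}.

For a function $w:\C\to[0,1]$ that takes finitely many values, write $w(F)=\sum_{h\in F}w(h)$ and
\[
\rho_n(w)=\max\{w(F):F\text{ is $n$-separated}\}.
\]
The maximum exists because $|F|\le2^n$, so only finitely many sums occur. Note that $\rho_n(\ind_V)=\rho_n(V)$ and $\rho_0(w)=\max_hw(h)$. If $w\not\equiv0$, fix a maximizer $F$, and let $\pi_{n,w}$ be the distribution on $F$ proportional to $w$.

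For $\eta\in(0,1]$, the \emph{$\eta$-update} of $w$ on an example $(x,y)$ multiplies $w(h)$ by $1-\eta$ for every $h$ with $h(x)\ne y$.

\begin{lemma}\label{lem:vote}
Let $w\not\equiv0$, let $w'$ be its $\eta$-update on $(x,y)$, and let $\ell=\pi_{n,w}\{h:h(x)\ne y\}$. Then
\[
(1+\eta\ell)\,\rho_n(w')\le\rho_{n+1}(w).
\]
\end{lemma}

\begin{proof}
Let $F$ be the maximizer that defines $\pi_{n,w}$, and let $G$ be a maximizer for $\rho_n(w')$. Placing $x$ at the root shows that both $G$ and $G_{(x,y)}\cup F_{(x,1-y)}$ are $(n+1)$-separated. Therefore
\[
\rho_{n+1}(w)\ge(1-\eta)\,w(G)+\eta\bigl[w(G_{(x,y)})+w(F_{(x,1-y)})\bigr]=\rho_n(w')+\eta\ell\,\rho_n(w).
\]
Finally, $\rho_n(w)\ge\rho_n(w')$ because $w\ge w'$.
\end{proof}

\subsection{Small Majorities and Large Margins}

\begin{proof}[Proof of Theorem~\ref{thm:votes}]
Let $N$ be the least integer greater than $\frac{4\LD}\eps\ln\frac8\eps$, and start with $w\equiv1$ and $n=N$. Predict with a member of $\Vote(\C^m)$ that approximates $\pi_{n-1,w}$ to within $\eps/2$, as given by Lemma~\ref{lem:sparse}. Whenever the error exceeds $\eps$, apply the $1$-update to $w$ and decrease $n$ by one.

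Each update has $\ell>\eps/2$ in Lemma~\ref{lem:vote}, and the target keeps weight $1$. If there were $N$ updates, then Lemmas~\ref{lem:vote} and~\ref{lem:rho}(c), with $\lambda=\eps/8$, would give
\[
e^{3\eps N/8}\le(1+\eps/2)^N\le\rho_N(\C)\le(8/\eps)^{\LD}e^{\eps N/8}.
\]
This contradicts the choice of $N$.

For majorities, take $\eps=1/3$ and round the vote. A mistake requires an error of at least $1/2$, and $12\ln24<39$.
\end{proof}

\subsection{Agnostic Learning with Randomized Proper Predictors}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Let $\eta=\sqrt{D/T}$. We may assume $\eta\le1/2$, since otherwise the claimed bound exceeds $T$. Start with $w\equiv1$. In round $t$, form the distribution $\pi_{T-t,w}$, and then apply the $\eta$-update on $(x_t,y_t)$. Let $\ell_t$ be the probability that a concept drawn from this distribution errs on $(x_t,y_t)$, and let $M$ be the number of mistakes of the best concept in $\C$.

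The final weights satisfy $\rho_0(w)=(1-\eta)^M$. So Lemmas~\ref{lem:vote} and~\ref{lem:rho}(c), with $\lambda=\LD/T$, give
\begin{equation}\label{eq:product}
(1-\eta)^M\prod_{t=1}^T(1+\eta\ell_t)\le\rho_T(\C)\le(eT/\LD)^{\LD}=e^D.
\end{equation}
Take logarithms, and use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. This yields
\[
\sum_{t=1}^T\ell_t-M\le\frac D\eta+2\eta T=3\sqrt{DT}.
\]
Let $\bar h_t\in\Vote(\C^m)$ approximate the distribution of round $t$ to within $\eta$, as given by Lemma~\ref{lem:sparse}. This adds at most $\eta T=\sqrt{DT}$ to the total loss.
\end{proof}

\begin{remark}
On a realizable sequence, run the same learner with $\eta=1$ and sample from its distributions directly. The target keeps weight $1$, so \eqref{eq:product} holds without its first factor. Since $2^\ell\le1+\ell$ on $[0,1]$, the expected number of mistakes is at most $\LD\log_2(eT/\LD)$. A bound of $O(\LD\log T)$ was first proved by \citet{CM26}, improving on \citet{DG22}. Their proof combines HLM's minimax theorem with $\eps$-nets and Hedge.
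\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Angluin(1988)]{Ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2:319--342, 1988.

\bibitem[Angluin(1990)]{Ang90}
D.~Angluin. Negative results for equivalence queries. \emph{Machine Learning}, 5:121--150, 1990.

\bibitem[Assouad(1983)]{Ass83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Balc\'azar et~al.(2002)]{BCGS02}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.~U. Simon. The consistency dimension and distribution-dependent learning from queries. \emph{Theoretical Computer Science}, 288(2):197--215, 2002.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Ben~Yaacov(2008)]{BY08}
I.~Ben~Yaacov. Topometric spaces and perturbations of metric structures. arXiv:0802.4458, 2008.

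\bibitem[Bhaskar(2021)]{Bha21}
S.~Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 86(1), 2021.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Cesa-Bianchi et~al.(1996)]{CFHW96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth. On-line prediction and conversion strategies. \emph{Machine Learning}, 25:71--110, 1996.

\bibitem[Chase and Freitag(2019)]{CF19}
H.~Chase and J.~Freitag. Model theory and machine learning. \emph{Bulletin of Symbolic Logic}, 25(3), 2019. arXiv:1801.06566.

\bibitem[Chase and Freitag(2020)]{CF20}
H.~Chase and J.~Freitag. Bounds in query learning. In \emph{COLT}, 2020. arXiv:1904.10122.

\bibitem[Chase and Mehalel(2026)]{CM26}
Z.~Chase and I.~Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.

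\bibitem[Daskalakis and Golowich(2022)]{DG22}
C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.

\bibitem[d'Elb\'ee and Gannon(2026)]{DG26}
C.~d'Elb\'ee and K.~Gannon. Measures and stability in a model, revisited. arXiv:2601.00211, 2026.

\bibitem[Hanneke et~al.(2021)Hanneke, Livni, and Moran]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021. arXiv:2102.01646.

\bibitem[Hellerstein et~al.(1996)]{HPRW96}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{Journal of the ACM}, 43(5):840--862, 1996.

\bibitem[Holzman(2023)]{Hol23}
R.~Holzman. The minimax property in infinite two-person win-lose games. arXiv:2310.19314, 2023.

\bibitem[Littlestone(1988)]{Lit88}
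N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Rakhlin et~al.(2015)]{RST15}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem[Talagrand(1994)]{Tal94}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1):28--76, 1994.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

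\bibitem[von Neumann(1928)]{vN28}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\end{thebibliography}

\appendix

\section{Sparse Approximation of a Vote}\label{sec:app}

The following is the classical uniform convergence theorem \citep{VC71,Tal94}, applied to the functions $h\mapsto h(x)$ on $\C$, $x\in\X$, which form a class of VC dimension $\dvc$. This way of sparsifying a vote is due to \citet{MY16}, and HLM use it too. We need it only to bound the number of voters in Theorems~\ref{thm:votes} and~\ref{thm:agnostic}.

\begin{lemma}\label{lem:sparse}
There is a universal constant $c_0$ with the following property. Suppose $1\le\dvc<\infty$, let $\delta\in(0,1]$, and let $m=\lceil c_0\dvc/\delta^2\rceil$. For every finitely supported distribution $\pi$ on $\C$, there is $\bar h\in\Vote(\C^m)$ such that
\[
\bigl|\bar h(x)-\pi\{h:h(x)=1\}\bigr|\le\delta\qquad\text{for all }x\in\X.
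\]
\end{lemma}

\end{document}
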